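# Iteration Counts for Robust Linear Regression with the Talwar Function

Claude

*Autonomous unpublished manuscript*

For the Talwar function, Newton's method and iteratively reweighted least squares generate the same finite sequence of linear systems. We ask how long this sequence can be when every system is solved in exact arithmetic. For $n$ unknowns, $m\ge 6n$ observations and nonsingular systems, the worst-case length lies between $\lfloor m/3n\rfloor^n$ and $(2em/n)^n$. The lower bound holds even when $A^TA$ is an almost perfect preconditioner for every system. Our main result is that measurement errors need not remove the bad cases. There are sparse problems, with exponentially large entries and outliers, that take $2^{\Omega(m^{1/3})}$ iterations for *every* error vector whose components are bounded by a small fixed fraction of the cut-off. If the entries of both the design matrix and the observations are independent with bounded densities, then with high probability the length is polynomial in $m$, the density bound and the norm of the design matrix.

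## 1. Introduction

Let the observations $y\in\mathbb R^m$ satisfy

$$y=Ax^*+o+\epsilon, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n$, the vector $\epsilon$ holds the measurement errors, and the sparse vector $o$ holds the gross errors. Write $r(x)=y-Ax$. The Talwar function (Hinich and Talwar, 1975) leads to the problem

$$\min_x f(x),\qquad f(x)=\tfrac12\sum_{j=1}^m\min\{r_j(x)^2,1\}. \tag{2}$$

The scale is fixed, and the data are normalized so that the cut-off is 1.

Baryamureeba and Steihaug (2006) point out that Newton's method and iteratively reweighted least squares (IRLS) coincide for (2). They precondition the resulting systems with $A^TA$ and its low-rank downdates. In their tables, the Talwar function is the only one that reaches the limit of 100 outer iterations, and they suggest solving its systems more accurately. This raises a question. If the systems are solved exactly, how many can there be? In particular, is their number kept small by a good constant preconditioner, or by the errors $\epsilon$ that the model already contains?

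In statistics the method is known as the iterated Huber-skip estimator, and Johansen and Nielsen (2013) study it for large samples. Shen and Sanghavi (2019) and Peng et al. (2022) prove fast convergence of related trimming and reweighting methods under assumptions on the data. We know of no earlier superpolynomial lower bound for the Talwar iteration.

Long runs are known for symmetric threshold networks (Goles and Olivos, 1981), the iterative closest point method (Arthur and Vassilvitskii, 2009) and the $k$-means method (Vattani, 2011). The last two methods become polynomial under small random perturbations of the data (Arthur and Vassilvitskii, 2009; Arthur et al., 2011). Lower bounds that survive perturbation are known for policy iteration (Christ and Yannakakis, 2023) and for a local search for maximum cuts (Michel and Scott, 2023).

In our problem the errors cannot be absorbed by leaving margins. Since $0\le f\le m/2$, a long run needs residuals that are exponentially close to the cut-off. We therefore build a problem on which the iteration first *measures the relevant errors*, stores their digits in its set of accepted observations, and subtracts them.

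Section 2 states the method. Section 3 determines the worst case, and Section 4 proves the lower bound in the presence of errors. Section 5 gives polynomial bounds, and Section 6 concludes.

We write $A_j$ for row $j$ of $A$, $A_S$ for the submatrix with rows in $S$, and $e_d$ for the $d$th coordinate vector. Unmarked norms are Euclidean or spectral, and $\kappa$ is the spectral condition number.

## 2. Problem Formulation

### 2.1 Newton and IRLS Method

Observation $j$ is *accepted* at $x$ if $|r_j(x)|\le1$, and *rejected* otherwise. Let $S_k$ be the set accepted at $x^{(k)}$, and let $G^{(k)}$ be its diagonal 0–1 indicator matrix.

**Algorithm 2.1** Given $x^{(0)}$, for $k=0,1,\dots$ do:

1. Solve $A^TG^{(k)}A\,\Delta x^{(k)}=A^TG^{(k)}r(x^{(k)})$.
2. Set $x^{(k+1)}=x^{(k)}+\Delta x^{(k)}$.
3. Stop if $S_{k+1}=S_k$.

Thus $x^{(k+1)}$ is a least squares fit to the observations in $S_k$. Let $J_k$ be the symmetric difference of $S_k$ and $S_{k+1}$. Consecutive coefficient matrices differ by $|J_k|$ rank-one updates and downdates.

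### 2.2 Decrease of the Objective

The normal equations give

$$\sum_{j\in S_k}r_j(x^{(k)})^2=\|A_{S_k}\Delta x^{(k)}\|^2+\sum_{j\in S_k}r_j(x^{(k+1)})^2.$$

Hence

$$2f(x^{(k)})-2f(x^{(k+1)})=\|A_{S_k}\Delta x^{(k)}\|^2+\sum_{j\in J_k}|r_j(x^{(k+1)})^2-1|. \tag{3}$$

In particular, an Armijo line search with parameter at most $1/2$ accepts the full step.

## 3. Worst-Case Number of Linear Systems

**Theorem 3.1** Let $m\ge6n$.

(i) A run of Algorithm 2.1 in which all systems are nonsingular has at most $(2em/n)^n$ iterations.

(ii) For every $\theta>0$ there is a problem on which the algorithm, started from the least squares solution, takes at least $\lfloor m/3n\rfloor^n$ iterations, and $\kappa((A^TA)^{-1}A^TG^{(k)}A)\le1+\theta$ throughout.

The lower bound uses a counter in which each new dimension restarts the previous construction several times. Arthur and Vassilvitskii (2009) use this idea for the iterative closest point method.

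A *unit* is a pair $(a_j,b_j)$ with $a_j\in\mathbb Z^d$ and $b_j\in\mathbb Z+\frac12$. A family of units defines a sequence by

$$\xi_0=0,\qquad U_k=\{j:a_j^T\xi_k>b_j\},\qquad \xi_{k+1}=\sum_{j\in U_k}a_j. \tag{4}$$

We call the units in $U_k$ *active* and write (4) as $\xi_{k+1}=F(\xi_k)$.

**Lemma 3.2** Let $M\ge2$ and $d\ge1$ be integers, and put $X=(9M)^d$. There are $M+(3M-2)(d-1)$ units and a time $T\ge M^d$ such that:

(a) $e_d^T\xi_k<e_d^T\xi_T$ for $k<T$, and $F(\xi_T+te_d)=\xi_T$ for $t\ge0$;

(b) $\|a_j\|\le X$, $\|\xi_k\|\le X$ and $-\frac12\le b_j\le X^2$;

(c) $U_k$ and $U_{k+1}$ differ in exactly one unit for at least $(M-1)M^{d-1}$ indices $k\le T-2$.

**Proof:** For $d=1$, take $a_j=1$ and $b_j=j-\frac32$ for $1\le j\le M$. Then $\xi_k=k$ up to $T=M$.

To pass from $d$ to $d+1$, append a zero coordinate to the old vectors. Put $Y=3X$. For $1\le i\le3M-2$, add a unit with vector $(c_i,Y)$ and threshold $(i-1)Y^2+\theta_i$, where

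| $i \bmod 3$ | $c_i$ | $\theta_i$ |
|---|---|---|
| 1 | $e_d$ | $e_d^T\xi_T-\frac12$ |
| 2 | $-e_d-\xi_T$ | $-4X^2-\frac12$ |
| 0 | $\xi_T$ | $-4X^2-\frac12$ |

Consider a state $(\xi,hY)$ with $\|\xi\|\le2X$ and $h$ an integer. Since $|c_i^T\xi-\theta_i|\le8X^2+\frac12<Y^2$, the new units with $i\le h$ are active and those with $i\ge h+2$ are not. Unit $h+1$, if it exists, is active unless $3\mid h$ and $e_d^T\xi<e_d^T\xi_T$.

Three consecutive vectors $c_i$ sum to zero. So for $0\le s<M$ and $k<T$, the state $(\xi_k,3sY)$ moves to $(\xi_{k+1},3sY)$. At the end of such a pass,

$$(\xi_T,3sY)\to(\xi_T+e_d,(3s+1)Y)\to(0,(3s+2)Y)\to(\xi_1,(3s+3)Y).$$

For $s=M-1$ the sequence stops after the first arrow, because all new units are then active.

The old sequence is therefore run $M$ times, and (a) holds. In each pass the active new units do not change while the first $d$ coordinates run through $\xi_0,\dots,\xi_{T-1}$. This gives (c). The displayed states and units satisfy (b) with $9MX$ in place of $X$. ∎

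**Proof of Theorem 3.1:** (i) Suppose $S_i=S_k$ with $i<k$. Then $x^{(i+1)}=x^{(k+1)}$, and by (3) all iterates between these two are equal. Hence $S_{i+1}=S_k=S_i$, so the algorithm had already stopped. The sets used are therefore distinct.

Each set is determined by the position of a point relative to $2m$ closed half-spaces. After the half-spaces are enlarged slightly, each pattern that occurs is realized on an open cell of their arrangement. There are at most $\sum_{i\le n}\binom{2m}{i}\le(2em/n)^n$ such cells.

(ii) Apply Lemma 3.2 with $d=n$ and $M=\lfloor m/3n\rfloor$. For small $\delta>0$, take

- the rows $e_i^T$ with response $0$;
- the rows $\delta a_j^T$ with responses $1+\delta^2b_j$;
- the row $\frac\delta2\sum_j(1+\delta^2b_j)a_j^T$ with response $-2$.

These are at most $3Mn$ rows, and we fill up with zero rows. Since $A^Ty=0$, the least squares solution is $0$.

At $x=\delta\xi_k+O(\delta^3)$, the first group is accepted and the last row is rejected. The residual of unit $j$ is $1-\delta^2(a_j^T\xi_k-b_j)+O(\delta^4)$, so it is accepted exactly when $j\in U_k$. The next iterate is

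$$\Big(I+\delta^2\sum_{j\in U_k}a_ja_j^T\Big)^{-1}\delta\sum_{j\in U_k}(1+\delta^2b_j)a_j=\delta\xi_{k+1}+O(\delta^3).$$

For small $\delta$ the algorithm thus follows (4) and takes at least $T$ iterations. Both $A^TA$ and $A^TG^{(k)}A$ equal $I+O(\delta^2)$. ∎

## 4. Long Runs in the Presence of Measurement Errors

Errors of order $\delta^2$ can destroy the example above. The next theorem allows errors of constant size.

**Theorem 4.1** There are absolute constants $\eta,c>0$ with the following property. For every sufficiently large $m$ there are a matrix $A$ with $m$ rows and full column rank, a vector $x^*$, a vector $o$ with at most $m/100$ nonzero components, and an integer $K\ge2^{cm^{1/3}}$ such that, for **every** $\epsilon$ with $\|\epsilon\|_\infty\le\eta$, Algorithm 2.1 applied to (1) from the least squares solution satisfies

$$f(x^{(k)})\ge0.49\,m\quad(k<K),\qquad f(x^{(K)})\le0.01\,m. \tag{5}$$

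The first $K$ systems are nonsingular, and $|J_k|=2$ for at least $2^{cm^{1/3}}$ indices $k$. The matrix $A$ has $O(m)$ nonzero entries. The entries of $A$, $x^*$ and $o$ are rationals with $O(m^{1/3})$ bits.

We make two observations.

(i) For independent $N(0,\sigma^2)$ errors with $\sigma\le\eta/(2\sqrt{\ln m})$, the conclusion holds with probability at least $1-2/m$.

(ii) The long run matters for the answer. Any rule that stops before iteration $K$ returns an objective value at least 49 times the one reached at iteration $K$.

The proof occupies the rest of this section. Each unit of the counter is represented by two observations, called probes. A probe accepted alone moves a sensor variable by a constant amount, which allows its error to be measured. When both probes are accepted, their effects on the sensor cancel, and together they act like one of the small rows of Section 3.

### 4.1 Construction Details

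Fix a small $\eta$ with $R=1/\eta$ an integer. The constants in error estimates are absolute and independent of $\eta$. Those in size estimates may depend on $\eta$.

Take the units of Lemma 3.2 with $M=2$. Add a *terminal unit* $*$ with $a_*=e_d$ and $b_*=e_d^T\xi_T-\frac12$. It takes no part in (4), and $a_*^T\xi_k>b_*$ first holds at $k=T$. Let $N$ be the total number of units. Let $L$ be the least integer with $2^L\ge NX^2/\eta$, and put

$$u=4^{-L},\qquad \gamma_i=2\eta(3/4)^i.$$

Then $N,L=O(d)$ and

$$N^2X^4u\le\eta^2. \tag{6}$$

**Unknowns and probes.** Each ordinary unit $j$ has two probes $p=(j,\pi)$ with $\pi=\pm1$. The terminal unit has only the probe $(*,+1)$. The unknowns are

- a vector $v\in\mathbb R^d$;
- a *sensor* $z_j$ for each unit;
- a *gate* $g_p$ and *digits* $w_{p1},\dots,w_{p,5L}$ for each probe;
- one further gate $g_0$;
- *clock* variables $t_1,\dots,t_P$, with $P$ defined below.

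Probe $p=(j,\pi)$ is a single observation. Its residual, including its error, is $1-\phi_p$, where

$$\phi_p=\pi z_j-g_p+\sqrt u\,a_j^Tv+ub_jg_0-\sum_{i=1}^{5L}\gamma_iw_{pi}-\epsilon_p. \tag{7}$$

It is accepted exactly when $0\le\phi_p\le2$.

**Timetable.** Time $k$ refers to $x^{(k)}$. At each time, each gate has a prescribed *level* $h$, and its intended value is $4^{-h}$. The level is 0 unless stated otherwise.

Each pair $(p,i)$ has a *test* occupying $3L+2$ consecutive times. The tests are run one after another, with $i$ increasing for each $p$. In a test occupying the times $k_0+1,\dots,k_0+3L+2$, the gate $g_p$ has level $h$ at time $k_0+h$ for $1\le h\le L$, and level $L$ at time $k_0+L+1$. We call $k_0+L+2$ the *writing time*.

Let the last test end at time $P_0$, and put $P=P_0+L$. All gates, including $g_0$, have level $h$ at time $P_0+h$ for $1\le h\le L$. They keep level $L$ afterwards.

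**Blocks.** We specify the other observations by their residuals at $\epsilon=0$. Let $\ell_1,\dots,\ell_4$ be affine functions of one unknown each. The *block* $[\ell_1,\dots,\ell_4]$ consists of the 16 observations $\pm\ell_1\pm\ell_2\pm\ell_3\pm\ell_4$. Omitted entries are zero. By orthogonality of the sign patterns, the sum of its squared residuals, errors included, is

$$16\sum_i(\ell_i+\tilde\epsilon_i)^2+\text{constant},\qquad|\tilde\epsilon_i|\le\eta. \tag{8}$$

A wholly accepted block therefore contributes a diagonal matrix to the normal equations.

A block is *scheduled for the times* $a+1,\dots,b$ if its first two entries are the *guards* $8(t_a-1)$ and $8t_b$. Here $t_0=1$ and $t_\infty=0$ are constants.

Besides the probes, the observations are the following.

1. *Anchors.* There are two copies of each $v_i$, three of each $z_j$, one of each $w_{pi}/2$ and one of each $t_i/2$.

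2. *Gate blocks.* For each gate $g$ and each maximal interval of positive times on which it has level $h$, take $R$ blocks scheduled for that interval, with third entry $(4^hg-1)/6$. In the first interval of $g_0$, use $(g_0-1)/u$ instead.

3. *Write blocks.* For each test $(p,i)$, with $p=(j,\pi)$, and each $s=\pm1$, take $R$ blocks scheduled for its writing time. Their last two entries are $8\pi z_j-1-s$ and $(w_{pi}-s)/2$.

4. *Ladders.* For each digit $w$ and each $s=\pm1$, take the observations $2^h(w-s)$ for $1\le h\le2L$.

5. *Triggers.* For $1\le i\le P$, take $R(1+n_i)$ copies of $[8(t_{i-1}-1),(t_i-1)/2]$. Here $n_i$ counts the scheduled blocks with guard $8t_i$.

6. *Starting rows.* Let $\hat x$ have all gates equal to 1 and all other unknowns equal to 0. For each unknown $x_i$, take the two observations $H(x_i-\hat x_i)\pm H^2$, with $H$ large.

7. *Good observations.* All remaining observations are copies of $8(t_P-1)+8z_*-2$.

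There are $O(NL)$ tests, so the probes and items 1–6 comprise $O(NL^2)=O(d^3)$ observations. Choose $d$ of order $m^{1/3}$ so that they number at most $m/100$. Let $x^*$ have $t_P=1$, $z_*=1/4$ and all other components zero. It fits the good observations exactly, which defines $o$ with the required support.

The starting rows contribute $2\sum_i(H(x_i-\hat x_i)+O(\eta))^2$ plus a constant to the full sum of squares. At $\hat x$, the other observations contribute $2^{O(L)}$. Hence some $H=2^{O(L)}$ ensures

$$\|x^{(0)}-\hat x\|_\infty\le\eta u$$

for all admissible $\epsilon$. Only the probes have more than four nonzero coefficients. The statements on sparsity and bit length follow.

### 4.2 Clock and Gates

We prove by induction that at each time $k\le P+T$:

**(I1)** $t_i=1+O(\eta)$ for $i\le k$, and $t_i=O(\eta)$ for $i>k$.

**(I2)** A gate of level $h$ equals $4^{-h}(1+O(\eta))$. For $k\le P_0$, moreover, $g_0=1+O(\eta u)$.

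**(I3)** $|z_j|\le\frac14+O(\eta)$, $|w_{pi}|\le\frac98$ and $\|v\|_\infty=O(\eta)$.

Each iterate depends on its predecessor only through the accepted set, so these errors do not accumulate. The statements hold at time 0. Suppose they hold at time $k$.

All anchors are then accepted, and the starting rows are rejected. The good observations are rejected if $k<P$. The triggers of $t_i$ are wholly accepted if $i\le k+1$, and wholly rejected otherwise.

A scheduled block whose interval does not contain $k+1$ has one guard of modulus $8+O(\eta)$, and the other is $O(\eta)$. Its remaining entries cannot cancel the large guard:

- In a write block, their moduli sum to less than 6.
- In an ordinary gate block, the third entry is $(4^l(1+O(\eta))-1)/6$ for an integer $l$. Its modulus is below 3 if $l\le2$, and above 10 if $l\ge3$.
- The entry $(g_0-1)/u$ is $O(\eta)$ or has modulus above 10.

Such a block is therefore wholly rejected. A gate block scheduled for time $k+1$ has guards $O(\eta)$ and third entry of modulus at most $\frac12+O(\eta)$, so it is wholly accepted.

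We check below that the write blocks scheduled for time $k+1$ are also accepted or rejected as wholes, and that the good observations stay rejected through time $P+T$. Given this, the accepted observations other than probes have a positive diagonal normal matrix $D$, so the system is nonsingular. Let $x^\circ$ be the least squares fit to these observations.

By (8), each component of $x^\circ$ is a weighted mean of the perturbed zeros of the entries that involve it. Once the triggers of $t_i$ are accepted, the entries with zero at $t_i=0$ carry a fraction $O(\eta)$ of the weight. Before that, they carry all of it. No probe involves the clock, so (I1) holds at time $k+1$. Likewise $x^\circ$ satisfies (I2) for time $k+1$.

Let $B$ be the coefficient matrix of the functions $\phi_p$, and let $Q$ be the set of accepted probes. The full normal equations read

$$x^{(k+1)}=x^\circ+D^{-1}B^T(\mathbf 1-\phi)_Q. \tag{9}$$

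Here $\phi$ is evaluated at $x^{(k+1)}$, and the subscript sets the components outside $Q$ to zero. If $Q=\{p\}$, then

$$1-\phi_p=\frac{1-\phi_p(x^\circ)}{1+B_pD^{-1}B_p^T}. \tag{10}$$

By (6) and (7), $\phi_p=\pi z_j-g_p+O(\eta)$, so (10) has modulus at most 3. A single accepted probe thus moves its gate, of level $h$, by $O(\eta16^{-h})$. It moves $v$ and its digits by $O(\eta)$, and $g_0$ by $O(\eta u)$. In particular, (I2) is preserved.

### 4.3 Measuring the Errors

Let $\bar v$, $\bar z_j$ and $\bar w_{pi}$ be the values fitted by the anchors alone. They do not depend on time, and

$$\|\bar v\|_\infty\le\eta,\qquad|\bar z_j|\le\eta,\qquad|\bar w_{pi}|\le2\eta.$$

Before its writing time a digit is $O(\eta)$, so both its ladders are rejected.

We show that test $(p,i)$ selects a sign $s_i$, and that $|w_{pi}-s_i|\le u/4$ from the end of the test onward. For the fixed probe $p=(j,\pi)$, define

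$$E_i=\pi\bar z_j-u+\sqrt u\,a_j^T\bar v+ub_j-\sum_{l\le i}\gamma_ls_l-\sum_{l>i}\gamma_l\bar w_{pl}-\epsilon_p.$$

**Comparison.** During the test, every other probe has a gate of level 0. It therefore has $\phi\le-\frac34+O(\eta)$ and is rejected. Up to and including the first time that $p$ is accepted, and before the writing time,

$$\phi_p=E_{i-1}-(g_p-u)+O(\eta u). \tag{11}$$

Suppose $p$ is accepted at some time up to $k_0+L$. Since $g_p\ge u-O(\eta u)$, equation (11) gives $E_{i-1}\ge-O(\eta u)$. Acceptance also forces $g_p=O(\eta)$. For the subsequent iterates through time $k_0+L+1$, we have

$$\phi_p(x^\circ)=O(\eta),\qquad B_pD^{-1}B_p^T=\tfrac13+O(\eta),$$

where $\frac13$ comes from the three anchors of $z_j$. By (9) and (10), both $\phi_p$ and $\pi z_j$ equal $\frac14+O(\eta)$. So $p$ stays accepted. In this case put $s_i=1$.

Otherwise, (11) at time $k_0+L$ gives $E_{i-1}\le O(\eta u)$, and $z_j=\bar z_j$ at time $k_0+L+1$. In this case put $s_i=-1$. In both cases

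$$s_iE_{i-1}\ge-C\eta u \tag{12}$$

for an absolute constant $C$.

**Writing.** At time $k_0+L+1$, the entry $8\pi z_j-1-s$ is $O(\eta)$ for $s=s_i$, and has modulus $2+O(\eta)$ for $s=-s_i$. The entry $(w_{pi}-s)/2$ has modulus $\frac12+O(\eta)$. Thus the write blocks for $s_i$ are wholly accepted, and those for $-s_i$ are wholly rejected.

At the writing time it follows that

$$w_{pi}=s_i+O(\eta),\qquad \pi z_j=(1+s_i)/8+O(\eta).$$

The gate is back at level 0, so $p$ is rejected. One step later $z_j$ equals $\bar z_j$ exactly.

**Sharpening.** At the writing time, the first observation of the $s_i$-ladder is accepted, and the opposite ladder is rejected. If $\lambda\ge2$ is the largest accepted ladder coefficient, the normal equation for $w=w_{pi}$ gives at the next time

$$\lambda^2|w-s_i|\le\tfrac14+O(\eta\lambda).$$

This includes the possible contribution $O(\eta)$ of the probe. Hence $|w-s_i|\le1/(4\lambda)$. All observations of this ladder with coefficient at most $2\lambda$ are then accepted, and the opposite ladder remains rejected.

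Within $2L$ steps we have $|w-s_i|\le u/4$, and this persists. We have also verified (I3) during the tests.

**Accuracy.** The signs $s_i$ perform a successive approximation with a radix below 2. This is a standard way to tolerate inexact comparisons in analog-to-digital conversion (Daubechies et al., 2006). We claim that

$$|E_i|\le2\gamma_i+C\eta u.$$

By (6), $|E_0|\le2\eta+O(\eta^2)\le2\gamma_0$. By induction and (12), $s_iE_{i-1}$ lies in $[-C\eta u,\ \frac83\gamma_i+C\eta u]$. Also

$$s_iE_i=s_iE_{i-1}-\gamma_i(1-s_i\bar w_{pi}),$$

and the last factor lies in $[\frac23,\frac43]$. This proves the claim. Since $(3/4)^5<1/4$, every probe has

$$E_{5L}=O(\eta u). \tag{13}$$

### 4.4 Running the Counter

After the tests, as long as no probe was accepted at the preceding time, (7) and (13) give

$$\phi_p=-(g_p-u)-ub_j(1-g_0)+O(\eta u).$$

At the times $P_0+h$ with $1\le h<L$ this is negative, because $g_p-u\ge3u-O(\eta u)$ and $b_j\ge-\frac12$. At time $P$ it equals $-ub_j+O(\eta u)$. This is the case $k=0$ of the claim

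$$\phi_p(x^{(P+k)})=u\,(a_j^T\xi_k-b_j)+O(\eta u),\qquad 0\le k\le T. \tag{14}$$

Assume (14) for some $k<T$. Since $|a_j^T\xi_k-b_j|\ge\frac12$, the set $Q$ consists of both probes of each unit in $U_k$. The components of $D$ and $x^\circ$ that occur in the probes are the same as in the computation of $x^{(P)}$. Write

$$BD^{-1}B^T=Z+V,$$

where $Z$ is the contribution of the sensors. For $p=(j,\pi)$ and $p'=(j',\pi')$, we have $Z_{pp'}=\pi\pi'/3$ if $j=j'$, and $Z_{pp'}=0$ otherwise. All gates and digits now have diagonal entries at least $u^{-2}$ in $D$, so

$$V_{pp'}=\tfrac u2\,a_j^Ta_{j'}+O(u^2).$$

The accepted probes come in pairs, so $Z\mathbf 1_Q=0$. Multiplying (9) by $B$ gives

$$\phi+Z\phi_Q+V\phi_Q=\psi,\qquad \psi=\phi(x^{(P)})+V\mathbf 1_Q. \tag{15}$$

By (4) and (6),

$$\psi_p=u(a_j^T\xi_{k+1}-b_j)+O(\eta u).$$

The matrix $Z+V$ is positive semidefinite. Restricting (15) to $Q$ therefore yields $\|\phi_Q\|\le\|\psi_Q\|=O(\sqrt NX^2u)$. Since $\|V\|=O(NX^2u)$, inequality (6) gives $\|V\phi_Q\|=O(\eta u)$.

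For $p\notin Q$ we have $(Z\phi_Q)_p=0$, so (14) holds for $k+1$. On an accepted pair,

$$(I+Z)^{-1}=\frac15\begin{pmatrix}4&1\\1&4\end{pmatrix}.$$

This averages two numbers with the same leading term, so (14) holds there too.

In this step, (9) moves the sensors and gates from $x^\circ$ by $O(\eta u)$, and $v$ by $O(NX\sqrt u)=O(\eta)$. The ladder estimate continues to hold. Thus (I1)–(I3) are preserved. The good observations have residual $-2+O(\eta)$ and stay rejected. This completes the induction.

At time $P+T$, the terminal probe is accepted together with the pairs of $U_T$. It has no partner, so the right side of (15) acquires the term $\frac13$ in its component. Since $\|V\|$ and $\|\psi\|$ are $O(\eta)$, at time $K=P+T+1$ we obtain

$$\phi_{(*,+1)}=\tfrac14+O(\eta),\qquad z_*=\tfrac14+O(\eta),\qquad t_P=1+O(\eta).$$

Every good observation now has residual $O(\eta)$, so

$$f(x^{(K)})\le m/200+O(\eta^2m)\le0.01\,m.$$

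Before time $K$ all good observations were rejected, so $f\ge0.495\,m$. This proves (5). The stopping test cannot have been met earlier, since the iterates would then have remained constant.

Finally, $K>2^d$, and Lemma 3.2(c) gives at least $2^{d-1}$ steps with $|J_k|=2$. Since $d$ is of order $m^{1/3}$, Theorem 4.1 follows. ∎

## 5. Polynomial Bounds

The example of Section 4 uses very large outliers and an exactly specified design. The next theorem shows that large outliers are necessary for so many low-rank steps under random errors, and that randomness in the design removes long runs. The proof follows the minimum-decrease approach of smoothed analysis (Arthur and Vassilvitskii, 2009). The starting point is arbitrary, and any solution may be taken when a system is singular.

**Theorem 5.1** Let $0<\alpha<1$ and $\varphi\ge1$.

(i) Let $A$, $x^*$ and $o$ be fixed, and let the $\epsilon_j$ be independent with densities at most $\varphi$. Fix $q\ge1$, and put $W=\|o+\epsilon\|+\sqrt m$. With probability at least $1-\alpha$, the number of indices $k$ with $1\le|J_k|\le q$ is at most

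$$m+16m(4m)^{2q}\varphi^2W^2/\alpha^2.$$

(ii) Let all entries of $A$ and $y$ be independent with densities at most $\varphi$. With probability at least $1-\alpha$, the total number of iterations is

$$O\big(m^5n^2\varphi^2(1+\|A\|^2)/\alpha^2\big).$$

**Proof:** Fix $k$ with $J=J_k\ne\emptyset$. Put $r=r(x^{(k+1)})$, $S=S_{k+1}$ and $h=A_S\Delta x^{(k+1)}$. By (3), the numbers

$$\omega_k=\|h\|^2+\sum_{j\in J}|r_j^2-1|$$

have sum at most $m$.

Let $\chi_j=1$ if observation $j$ enters the accepted set, and $\chi_j=-1$ if it leaves. Let $s_j\in\{-1,1\}$ be a sign of $\chi_jr_j$. The normal equations for $S_k$ and $S_{k+1}$, and the inequality $\big||r_j|-1\big|\le|r_j^2-1|$, give

$$\sum_{j\in J}\chi_jr_jA_j=h^TA_S,\qquad \sum_{j\in J}|\chi_jr_j-s_j|\le\omega_k. \tag{16}$$

(i) Put $\zeta=o+\epsilon$, so that $A(x^{(k+1)}-x^*)=\zeta-r$. Multiply the identity in (16) by $x^{(k+1)}-x^*$. If $\omega_k\le1$, then

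$$\Big|\sum_{j\in J}(s_j\zeta_j-\chi_j)\Big|\le\omega_k(\|\zeta\|+1)+\sqrt{\omega_k}\,W\le2\sqrt{\omega_k}\,W.$$

There are at most $(4m)^q$ such sums with $1\le|J|\le q$, and each has density at most $\varphi$. With probability at least $1-\alpha$, all of them have modulus at least $t=\alpha/(2\varphi(4m)^q)$. Then $\omega_k\ge\min\{1,t^2/(4W^2)\}$ at each step in question, and the bound follows.

(ii) Put $t=\alpha/(32m^2n\varphi)$. We exclude two events.

The first is that a nonempty signed sum of at most $2n$ distinct rows of $A$ has norm at most $t$. Its probability is at most $(2m)^{2n}(2\varphi t)^n\le\alpha/2$.

The second is that some $x$ has $2n$ residuals within $t$ of $\pm1$. Fix $A$, these $2n$ rows and the signs. Choose among the rows a basis of maximal volume for their span. The other rows, of which there are at least $n$, are combinations of the basis with coefficients in $[-1,1]$. Given the responses of the basis rows, each other response must lie in a fixed interval of length $2(n+1)t$. The probability of the second event is therefore at most $(2m)^{2n}(4n\varphi t)^n\le\alpha/2$.

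Outside these events, $\omega_k\le t$ implies $|J|<2n$. Then (16) gives

$$t<\Big\|\sum_{j\in J}s_jA_j\Big\|\le2\|A\|\sqrt{\omega_k}.$$

Thus $\omega_k\ge\min\{t,t^2/(4\|A\|^2)\}$ at every step but the last, which proves the bound. ∎

## 6. Conclusion

For fixed $n$ and nonsingular systems, the worst-case number of linear systems for the Talwar function is $\Theta(m^n)$, even with exact solves and an almost perfect constant preconditioner. Runs of length $2^{\Omega(m^{1/3})}$ can persist for all measurement errors up to a fixed fraction of the cut-off, whereas independent perturbations of both $A$ and $y$ give a polynomial bound with high probability.

These are exact-arithmetic results for constructed problems, and we do not claim that they explain the experiments of Baryamureeba and Steihaug. Two cases remain open for a fixed design: Gaussian errors whose standard deviation is a fixed fraction of the cut-off, and the number of high-rank steps under random errors when the outliers have polynomial size.
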